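# The Sharp Sample Threshold of Byzantine-Resilient Federated Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed for vertically federated low rank matrix completion (LRMC) when $f$ of the $L$ nodes are Byzantine. First, we give a polynomial-time algorithm that recovers the column space and all honest columns to any accuracy, for every $f<L/2$. It needs no bound on the differences between the nodes' data and has no error floor. Its sample complexity is linear in the rank and independent of the accuracy. Second, we prove a matching lower bound for all algorithms. When a constant fraction $\tau$ of many small nodes is Byzantine, the two bounds agree in the leading constant. The threshold is then $(1+o(1))\,\tilde\kappa^2\mu^2nr\log\frac{1-\tau}{1-2\tau}$ entries per node, where $n$ is the number of rows, $r$ the rank, $\mu$ the incoherence and $\tilde\kappa$ the condition number.

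## 1. Introduction

A federated system cannot assume that all of its participants follow the protocol. In the Byzantine model, some nodes see all the data, know the algorithm, and coordinate whatever messages hurt it most. We study LRMC, the standard model for recommender systems, under this attack. An $n\times q$ matrix of rank $r$ is split by columns among $L$ nodes. Each node holds $\tilde q=q/L$ columns and observes each of their entries with probability $p$. A center must learn the common column space, after which each honest node can fill in its own columns. We ask how small $p$ can be.

**Related Work.** For centralized LRMC, Candès and Tao (2010) showed that order $nr\log n$ entries are necessary for incoherent $n\times n$ matrices. Ding and Chen (2020) came within a factor $\log r$ of this bound. The gap was closed for nuclear norm minimization by Hariri (2026a) and Yan et al. (2026). Among fast nonconvex methods, Cai, Lu, and You (2026) lose one logarithm, and Hariri (2026b) attains the optimal order. We use the last algorithm as a subroutine. Federated LRMC without attacks was analyzed by Abbasi and Vaswani (2024), using alternating gradient descent and minimization (AltGDmin).

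Most Byzantine-resilient methods aggregate gradients by a robust rule, such as Krum (Blanchard et al., 2017) or the geometric median of group means (Chen, Su, & Xu, 2017). Singh and Vaswani (2024) developed a median for subspaces. Toso et al. (2026) study robust representation learning with personalized heads, under a different observation model. Chen et al. (2016) complete matrices with individually corrupted columns, but the fraction they tolerate shrinks with $p$ and with $1/r$.

The closest work is that of Singh, Abbasi, and Vaswani (2025), whose Theorem 2.2 is the best guarantee we know for our problem. It assumes $f/L<0.4$. It also assumes that any two nodes' coefficient matrices are within $G_B\sigma^*_{\max}$ in Frobenius norm, with $G_B\le c/\tilde\kappa^2$. From $C\tilde\kappa^{10}\mu^2\tilde qr^2\log\tilde q\log(1/\epsilon)$ entries per node, their Krum-AltGDmin reaches subspace error $\max(\epsilon,C\tilde\kappa^2G_B)$. This sample condition must be read with $n\le\tilde q$, since Theorem 4.1 below rules it out for $n\gg\tilde q$. It does not improve as nodes are added.

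**Contributions and Novelty.** (1) Theorem 2.2 keeps the incoherence assumption of Singh et al. (2025), drops the assumption on $G_B$, removes the error floor, and allows every $f<L/2$. Its sample complexity is compared with others in Table 1. (2) Theorem 4.1 shows that this sample complexity has the optimal order, even when all nodes have the same coefficient matrix. Corollary 4.2 identifies the exact leading constant.

| Method | Entries per node, up to constants | Error |
|---|---|---|
| Krum-AltGDmin (Singh et al., 2025) | $\tilde\kappa^{10}\mu^2r^2\max(n,\tilde q)\log N\log\frac1\epsilon$ | $\max(\epsilon,\tilde\kappa^2G_B)$ |
| Optimal solver at each node, then majority | $\tilde\kappa^2\mu^2nr\log N+\mu^2\tilde qr\log N$ | $\epsilon$ |
| Optimal solver on $2f+1$ groups, then majority | $\tilde\kappa^2\mu^2nr\frac{(f+1)\log N}{L}+\mu^2\tilde qr\log N$ | $\epsilon$ |
| **Theorem 2.2** | $\tilde\kappa^2\mu^2nr\frac{f+\log N}{L}+\mu^2\tilde qr\log N$ | $\epsilon$ |
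| **Lower bound, Theorem 4.1** | $\tilde\kappa^2\mu^2nr\frac{f+\log n}{L}+\mu^2\tilde qr\log q$ | |

Table 1: *Comparison for $f<0.4L$, with $N=n+q$. The second and third rows are what one gets by combining Hariri (2026b) with standard majority arguments.*

In our algorithm, random committees of nodes propose subspaces and all nodes vote on them. This is the sample-and-verify scheme of RANSAC (Fischler & Bolles, 1981). The main new result is that the vote cannot be fooled, down to the exact threshold. Three difficulties arise.

(1) **No node can check a proposal alone.** Near the threshold, a node may hold fewer than $nr$ entries, so many wrong subspaces fit its data. The attacker knows every sample, so we must exclude all wrong subspaces at once.

(2) **There is no room for a net.** A wrong subspace may differ from the true one in a single row. A union bound over a net of subspaces would cost a factor exponential in $nr$, and a union bound over sets of voters would lose the constant. We show instead that a subspace which makes few errors at one node has a short description.

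(3) **Proposals are only approximate.** Exact uniqueness of the completion is therefore not enough. We count errors above a sequence of thresholds and work at one where the count is stable.

Describing a low rank matrix by a sparse basis is an idea of Golovnev, Regev, and Weinstein (2018). Alon et al. (2020) combined it with pattern counting for polynomials. Yan et al. (2026, Appendix B) use zero patterns and a small family of well-distributed bases to prove exact uniqueness without attacks, up to a constant factor in $p$. Sign patterns were applied to matrix completion by Srebro, Alon, and Jaakkola (2004). Our argument builds on these ideas.

## 2. Secure Federated LRMC

**Problem Setting.** Node $\ell\in[L]$ owns a set $\mathcal S_\ell$ of $\tilde q$ columns. These form a rank-$r$ matrix $X^*_\ell=U^*B^*_\ell$, where $U^*\in\mathbb R^{n\times r}$ has orthonormal columns and $n\ge2$. Column $k$ is $x^*_k=U^*b^*_k$. Entries are observed independently with probability $p$.

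An unknown set of at most $f$ nodes is Byzantine. This set is fixed before any random choice is made. Its members may send arbitrary messages, which can depend on the true matrix, on all samples, and on all random choices of the algorithm.

**Notation.** We write $\|\cdot\|$ for the spectral norm, $M^\dagger$ for the pseudoinverse, and $M_J$ for the columns of $M$ indexed by $J$. For $n\times r$ matrices with orthonormal columns, $SD_F(U_1,U_2)=\|(I-U_1U_1^\top)U_2\|_F$. This is a metric on their spans. The *leverage* of column $k$ of $M$ is the $k$-th diagonal entry of the projector onto the row space of $M$. Equivalently, it is $\max_v (v^\top m_k)^2/\|M^\top v\|^2$. Put

$$N=n+q,\qquad \tau=\frac fL,\qquad g=L-2f,\qquad \lambda_0=\log\frac{L-f}{L-2f}.$$

Let $\sigma^*_{\max}$ and $\sigma^*_{\min}$ be the largest and smallest nonzero singular values among the honest $X_\ell^*$, and let $\tilde\kappa=\sigma^*_{\max}/\sigma^*_{\min}$. As in Singh et al. (2025), the algorithm is given $r,p,f,\mu,\tilde\kappa$ and $\sigma^*_{\max}$. We rescale so that $\sigma^*_{\max}=1$.

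**Assumptions.** The first assumption is necessary, since otherwise half of the nodes could simulate a different matrix. The second is the incoherence assumption of Singh et al. (2025).

**Assumption 1.** $f<L/2$.

**Assumption 2.** For some $\mu\ge1$, every row of $U^*$ has norm at most $\mu\sqrt{r/n}$. Also, $\|b^*_k\|\le\mu\sqrt{r/\tilde q}\,\sigma_{\max}(X^*_\ell)$ for every honest $\ell$ and $k\in\mathcal S_\ell$.

Throughout we take $\tilde q\ge\tilde\kappa^2\mu^2r$, as the earlier sample condition also requires, and define

$$h=\Big\lfloor \frac{\tilde q}{\tilde\kappa^2\mu^2r}\Big\rfloor\ge1 .$$

Then every honest $X^*_\ell$ has leverages at most $1/h$, columns of norm at most 1, and $\sigma_r(X^*_\ell)\ge1/\tilde\kappa\ge1/N$.

### 2.1. Committee-Vote

Algorithm 1 lists the steps. We describe the vote, then the committees, and then state the guarantee. For a target accuracy $\epsilon\in(0,1)$, set

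$$P=10N^2,\qquad I=\lceil\log_2(n\tilde q)\rceil,\qquad \theta_i=\epsilon P^{-6-10i},\qquad \eta=\theta_{I+1}.$$

**The vote.** Let $p_1=100\mu^2r\log N/n$ and $p_2=p-p_1$. Each node assigns each of its observed positions independently:

- to both $\Omega^1$ and $\Omega^2$, with probability (w.p.) $p_1p_2/p$;
- to $\Omega^1$ only, w.p. $p_1(1-p_2)/p$;
- to $\Omega^2$ only, w.p. $p_2(1-p_1)/p$;
- to neither set otherwise.

Then $\Omega^1$ and $\Omega^2$ are independent Bernoulli samples with rates $p_1$ and $p_2$. Let $A_k$ be the diagonal 0–1 matrix that marks the positions of $\Omega^1$ in column $k$. For $W\in\mathbb R^{n\times r}$ such that $A_kW$ has rank $r$, define the fitted column

$$z_k(W)=W(A_kW)^\dagger A_kx^*_k .$$

It depends only on the column span of $W$.

**Definition 2.1 (Acceptance).** Let $U\in\mathbb R^{n\times r}$ have orthonormal columns. An honest node $\ell$ *accepts* $U$ if the following three tests pass.

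- (T1) $\sigma_r(A_kU)\ge1/P$ for all $k\in\mathcal S_\ell$.
- (T2) The matrix $B_\ell$ with columns $b_k=(A_kU)^\dagger A_kx^*_k$, $k\in\mathcal S_\ell$, has $\sigma_r(B_\ell)\ge1/P$ and leverages at most $2/h$.
- (T3) The residual $D_\ell(U)=UB_\ell-X^*_\ell$ has magnitude at most $\eta$ at each of the node's positions in $\Omega^2$.

The tests use only entries that the node has observed.

**The committees.** A committee is a set of $t$ nodes. Its proposal is computed by running the solver of Hariri (2026b) on the members' observed entries, as specified in Appendix B. With the absolute constant $C_0$ defined there, the committee size and the number of rounds are

$$t=\Big\lceil \frac{C_0\log N}{ph}\Big\rceil,\qquad T=\lceil10e^{3\tau t}\log N\rceil .$$

If $t=1$, the chosen node runs the solver itself and sends only its proposal. If $t\ge2$, the members send their observed entries to the center, which runs it.

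> **Algorithm 1** Byz-Committee-Vote-LRMC
>
> 1. **Nodes:** form $\Omega^1$ and $\Omega^2$.
> 2. Repeat steps 3–6 at most $T$ times.
> 3. **Center:** draw a uniformly random committee of $t$ nodes and obtain its proposal $U$.
> 4. **Center:** skip the round if the solver exceeds its operation bound, or if $U$ is not an $n\times r$ matrix with orthonormal columns. Otherwise broadcast $U$.
> 5. **Nodes:** return one bit, saying whether $U$ is accepted.
> 6. **Center:** if at least $L-f$ nodes accept, stop.
> 7. **Output:** the center outputs $U$, and node $\ell$ outputs $X_\ell=UB_\ell$.

**Guarantee for Committee-Vote.** The sample condition has three terms. The first lets the honest nodes outvote the attackers on a typical row. The second extends this to every row. The third lets each column be recovered once the subspace is known.

**Theorem 2.2.** *(Committee-Vote-LRMC) There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1)$. Suppose that, for some $\gamma\in(0,1]$,*

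$$p\ \ge\ \frac{1+\gamma}{h}\log\frac{L-f}{L-2f}+\frac{C\log N}{\gamma h(L-2f)}+\frac{C\mu^2r\log N}{n}.\tag{1}$$

*Then, w.p. at least $1-4n^{-10}$ and whatever the Byzantine nodes send, Algorithm 1 stops with*

$$SD_F(U^*,U)\le\epsilon\qquad\text{and}\qquad\sum_{\ell\ \mathrm{honest}}\|X_\ell-X^*_\ell\|_F^2\le\epsilon^2\sigma^{*2}_{\max}.$$

*The number of rounds is at most $50N^{3C_0\tau/(ph)}\log N$, and $\tau/(ph)\le1$. The total number of arithmetic operations is polynomial in $N$ and $\log(1/\epsilon)$.*

**Costs.** A round needs one least squares fit per column and one solver call. The call takes $O(\tilde\kappa^2r\cdot tn\tilde qp)$ operations, up to factors polynomial in $\log(N/\epsilon)$. At the exact threshold, the exponent in the number of rounds is a large absolute constant. It is at most $3C_0/K$ when $p$ is $K$ times the right side of (1).

If $ph\ge C_0\log N$, then $t=1$. There are then $O(\log N)$ rounds, a node uploads at most $nr$ numbers and its votes, and no observed entry is transmitted. This case covers the sampling regime of Singh et al. (2025), for $\epsilon\le1/2$ and a large enough constant in their condition.

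If $t\ge2$, committee members do reveal their entries to the center. A node then holds only $O(\tilde\kappa^2\mu^2nr\log N)$ entries in expectation. The center may also collect all entries once and run the tests itself, which needs a single upload and a single broadcast.

### 2.2. Two Variants

The first term of (1) is set by the worst case, in which some direction appears in only $h$ columns of each node. It is smaller for better spread data. Call the data *$w$-spread* if, for every honest $\ell$ and every unit $v\in\mathbb R^r$, at least $w$ columns $k\in\mathcal S_\ell$ satisfy $|v^\top b_k^*|\ge\sigma^*_{\max}N^{-2}$.

Appendix G shows that the data are always $h$-spread. It also shows that Gaussian coefficients with $r=o(\tilde q)$ are $(1-o(1))\tilde q$-spread with probability tending to one.

**Corollary 2.3.** *(Spread data) If the data are $w$-spread with $w\ge h$, the error, probability and round bounds of Theorem 2.2 hold under the weaker condition*

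$$p\ \ge\ \frac{(1+\gamma)\lambda_0}{w}+\frac{C\log N}{\gamma hg}+\frac{C\mu^2r\log N}{n}.\tag{2}$$

*The exponent now satisfies $\tau/(ph)\le w/h$.*

For Gaussian coefficients, the first term of (2) amounts to about $\lambda_0$ entries per row per node, whatever the rank. At that rate our running time is not polynomial in general. We do not know whether it can be made so.

The second variant avoids sending observed entries. Its price is that a less sample-efficient solver needs larger committees, and hence more rounds.

**Corollary 2.4.** *(Federated solvers) Assume (1) or (2), and choose any $t\le\lceil g/2\rceil$. Suppose that some federated algorithm, run by any fixed set of $t$ honest nodes, returns $U$ with $SD_F(U^*,U)\le\eta/P^4$ w.p. at least $1-\rho$. Use this algorithm in step 3, with $T=\lceil10e^{3\tau t}\log N\rceil$. Then the error bounds of Theorem 2.2 hold w.p. at least $1-\rho-3N^{-10}$.*

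## 3. Proof Outline for Theorem 2.2

Condition (1) is the case $w=h$ of (2). We therefore assume (2) throughout, with $C\ge\max(450,2C_0)$. Fix a set $\mathcal H$ of exactly $L-f$ honest nodes, and regard all $T$ committees as drawn in advance. In this section, $U$ ranges over all $n\times r$ matrices with orthonormal columns.

**Claim 3.1.** *W.p. at least $1-4n^{-10}$, the following statements hold together.*

*(i) If $SD_F(U^*,U)\le\zeta/P^4$ with $\zeta\le1$, then (T1) passes at every honest node and $\sum_{\ell\ \mathrm{honest}}\|D_\ell(U)\|_F^2\le\zeta^2$. If $\zeta\le\eta$, every honest node accepts $U$.*

*(ii) Every $U$ accepted by $g$ nodes of $\mathcal H$ satisfies $SD_F(U^*,U)\le\epsilon/P^4$.*

*(iii) Some committee lies in $\mathcal H$ and proposes a $U$ with $SD_F(U^*,U)\le\eta/P^4$.*

The claim implies the error bounds. By (iii) and (i), the algorithm stops. Its output has $L-f$ votes, of which at most $f$ come from outside $\mathcal H$. So (ii) applies, and (i) with $\zeta=\epsilon$ bounds the error of the completed matrices.

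For the number of rounds, $t\le1+C_0\log N/(ph)$ gives $e^{3\tau t}\le4.5\,N^{3C_0\tau/(ph)}$. Also $pw\ge\lambda_0\ge f/(L-f)\ge\tau$. This proves Theorem 2.2 and Corollary 2.3.

### 3.1. Proving Claim 3.1

The claim follows from a union bound over three lemmas.

**Lemma 3.2 (Accurate subspaces are accepted).** *Statement (i) holds w.p. at least $1-N^{-10}$.*

**Lemma 3.3 (Accepted subspaces are accurate).** *Statement (ii) holds w.p. at least $1-N^{-10}$.*

**Lemma 3.4 (Some committee succeeds).** *Statement (iii) holds w.p. at least $1-N^{-10}-n^{-10}$. In the setting of Corollary 2.4, it holds w.p. at least $1-N^{-10}-\rho$.*

Lemmas 3.2 and 3.3 do not involve the solver, so Corollary 2.4 follows as well. Lemmas 3.2 and 3.4 are proved in Appendices A and B.

Lemma 3.3 is the main step. It rests on the next four lemmas, which are proved in Appendices A, C, D and E.

**Lemma 3.5 (Stability of the fit).** *Let $k$ be an honest column with $\sigma_r(A_kU)\ge1/P$. If $\|W-U\|\le\zeta\le1/(2P)$, then $A_kW$ has rank $r$ and $\|z_k(W)-z_k(U)\|\le P^3\zeta$.*

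Appendix C assigns to each honest node $\ell$ a family $\mathcal F_\ell$ of at most $N$ subsets of $\mathcal S_\ell$, each of size $r$. The family depends only on $X^*_\ell$. For an integer $a\ge1$, let $\mathcal W_a$ be the set of matrices $X^*_K+E\in\mathbb R^{n\times r}$ such that:

- $K\subseteq\mathcal S_\ell$ for some honest $\ell$, $|K|=r$, and $|K\setminus J|\le8a$ for some $J\in\mathcal F_\ell$;
- $E$ has at most $16a$ nonzero entries.

A member of $\mathcal W_a$ is thus specified by $O(a)$ indices and $O(a)$ real numbers.

**Lemma 3.6 (Short description).** *Let $U$ pass (T1) and (T2) at an honest node $\ell$, and let $0<\theta\le P^{-6}$. Suppose that at most $4ah$ entries of $D_\ell(U)$ exceed $\theta$ in magnitude. Then $\|WR-U\|\le P^6\theta$ for some $W\in\mathcal W_a$ and some invertible $R$.*

**Lemma 3.7 (Counting error patterns).** *For each $a\ge1$ there is a family $\mathcal P_a$ of at most $N^{212a}$ subsets of $[n]\times[q]$, whose only dependence on the samples is through $\Omega^1$, with the following property. For every $W\in\mathcal W_a$ and $i\in\{0,\dots,I\}$, some $S\in\mathcal P_a$ satisfies*

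$$(j,k)\in S\iff|(z_k(W)-x^*_k)_j|>\theta_i/2$$

*for all $j$ and all honest columns $k$ for which $A_kW$ has rank $r$.*

**Lemma 3.8 (Binomial tail).** *Let $\beta(\lambda)=\Pr\{\mathrm{Bin}(L-f,e^{-\lambda})\ge g\}$. For $y\ge0$ and $\gamma\in(0,1]$,*

$$\beta\big((1+\gamma)\lambda_0+y\big)\le e^{1-\gamma gy/2}\qquad\text{and}\qquad\beta(\lambda_0+y)\ge\tfrac12e^{-gy}.$$

### 3.2. Proof of Lemma 3.3

Condition on $\Omega^1$. This fixes the families $\mathcal P_a$ and does not change the law of $\Omega^2$.

*Step 1: the good event.* Let $S\in\mathcal P_a$. Say that a node of $\mathcal H$ *misses* $S$ if its columns contain at least $\max(ah,w)$ positions of $S$, and none of these is in $\Omega^2$. Nodes miss $S$ independently, each w.p. at most $e^{-p_2\max(ah,w)}$. By (2),

$$p_2\max(ah,w)\ge(1+\gamma)\lambda_0+\frac{aC\log N}{\gamma g}.$$

By Lemma 3.8, the probability that $g$ nodes miss $S$ is at most $eN^{-aC/2}\le N^{-223a}$. Summing over $S$ and $a$ gives at most $\sum_{a\ge1}N^{-11a}\le N^{-10}$. Assume from now on that no member of any $\mathcal P_a$ is missed by $g$ nodes.

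Suppose, for a contradiction, that $SD_F(U^*,U)>\epsilon/P^4$ and that a set $\mathcal T\subseteq\mathcal H$ of $g$ nodes accepts $U$. For $0\le i\le I+1$, define

$$s_i=\min_{\ell\in\mathcal T}\ \#\{\text{entries of }D_\ell(U)\text{ of magnitude greater than }\theta_i\}.$$

*Step 2: every node of $\mathcal T$ has at least $w$ large errors.* Let $v$ be a top left singular vector of $(I-UU^\top)U^*$. Then $v^\top U=0$ and $\|U^{*\top}v\|>\epsilon/(P^4\sqrt r)$. The data are $w$-spread, so each $\ell\in\mathcal T$ has $w$ columns $k$ with

$$|v^\top(z_k(U)-x^*_k)|=|v^\top U^*b^*_k|>\frac{\epsilon}{P^4N^2\sqrt r}.$$

Each such column of $D_\ell(U)$ has an entry of magnitude greater than $\epsilon/(P^4N^2\sqrt{nr})\ge\theta_0$. Hence $s_0\ge w\ge h$.

*Step 3: a stable threshold.* The sequence $s_i$ is nondecreasing and lies between 1 and $n\tilde q<2^{I+1}$. So $s_{i+1}\le2s_i$ for some $i\le I$. Put $a=\lfloor s_i/h\rfloor\ge1$. Then

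$$s_i\ge\max(ah,w),\qquad s_{i+1}\le2(a+1)h\le4ah .$$

*Step 4: replacing $U$ by a short description.* Apply Lemma 3.6 with $\theta=\theta_{i+1}$ at a node that attains $s_{i+1}$. It gives $W\in\mathcal W_a$ and an invertible $R$ with $\|WR-U\|\le P^6\theta_{i+1}\le1/(2P)$.

All nodes of $\mathcal T$ pass (T1), and $z_k(WR)=z_k(W)$. So Lemma 3.5 shows that, for every column $k$ of every node of $\mathcal T$, the matrix $A_kW$ has rank $r$ and

$$\|z_k(W)-z_k(U)\|\le P^9\theta_{i+1}\le\theta_i/4.\tag{3}$$

*Step 5: the contradiction.* Let $S\in\mathcal P_a$ be the set that Lemma 3.7 assigns to $(W,i)$, and let $\ell\in\mathcal T$. By (3), $S$ contains every position at which $|D_\ell(U)|>\theta_i$. There are at least $\max(ah,w)$ such positions.

Again by (3), $|D_\ell(U)|>\theta_i/4>\eta$ at every position of $S$ in this node. Since (T3) passes, none of these positions is in $\Omega^2$. Thus all $g$ nodes of $\mathcal T$ miss $S$, contrary to Step 1. ∎

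## 4. Lower Bound for Secure Federated LRMC

The next result applies to all algorithms, with no limit on computation or communication. The hard instances are block matrices of the type used by Candès and Tao (2010). The attack follows the usual two-point principle for contaminated data; see Chen, Gao, and Ren (2018). The attackers find a row that few honest nodes have evidence about, and they present equally many witnesses for a different value of that row.

**Theorem 4.1.** *Let $r\ge2$, $\mu\ge2$, $\tilde\kappa\ge1$, $n\ge\max(16,\mu^2r)$, $\tilde q\ge\tilde\kappa^2\mu^2r$ and $f<L/2$. Put $h^+=\lceil\tilde q/(\tilde\kappa^2\mu^2r)\rceil$ and $\bar p=-\log(1-p)$. Fix any algorithm.*

1. *Suppose that*
$$\bar p\le\frac1{h^+}\Big(\log\frac{L-f}{L-2f}+\frac{\log(n/16)}{L-2f}\Big).$$
*Then there are an instance satisfying Assumption 2 with $B^*_1=\dots=B^*_L$, a set of $f$ Byzantine nodes, and an attack, such that the center's output has $SD_F(U^*,U)\ge1/\sqrt{2n}$ w.p. at least $1/4$.*
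2. *With $\tilde q$ in place of $h^+$, the same conclusion holds for any prescribed coefficient matrices $B^*_1,\dots,B^*_L$ that satisfy Assumption 2.*
3. *Suppose that $\bar p\le\log(q/4)/\lceil n/(\mu^2r)\rceil$. Then, on some instance satisfying Assumption 2, the honest columns are estimated with Frobenius error at least $\sigma^*_{\max}/\sqrt{\tilde q}$ w.p. at least $1/4$.*

The proof is in Appendix F. Suppose that $p\le1/2$, $n\ge32$ and $\log n\asymp\log q$. Then parts 1 and 3 show that every term of (1) is necessary up to a constant, for all $f<L/2$. Part 2 shows that the first term of (2) has the right constant when $w=(1-o(1))\tilde q$.

**Corollary 4.2.** *(Sharp threshold) Let $r\ge2$ and $\mu\ge2$. Consider a sequence of problems with $f/L\to\tau_0\in(0,1/2)$, $h\to\infty$, $L/\log N\to\infty$ and $\tilde q\log N=o(n)$. Put*

$$m^*=\tilde\kappa^2\mu^2nr\log\frac{1-\tau_0}{1-2\tau_0},$$

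*and fix $\zeta\in(0,1)$. If $n\tilde qp\ge(1+\zeta)m^*$, Algorithm 1 reaches any prescribed accuracy in polynomial time, with probability tending to one. If $n\tilde qp\le(1-\zeta)m^*$, then eventually every algorithm has subspace error at least $1/\sqrt{2n}$, w.p. at least $1/4$, for some instance and attack.*

*Proof.* Both $n\tilde q/h$ and $n\tilde q/h^+$ equal $(1+o(1))\tilde\kappa^2\mu^2nr$. Take $\gamma=\zeta/2$ in (1). After multiplication by $n\tilde q$, its last two terms are $o(m^*)$, which gives the first statement. In the second case $p\to0$, so $\bar p=(1+o(1))p$ and part 1 of Theorem 4.1 applies. ∎

## References

Abbasi, A. A., & Vaswani, N. (2024). Efficient federated low rank matrix completion. *arXiv:2405.06569*.

Alon, N., Balla, I., Gishboliner, L., Mond, A., & Mousset, F. (2020). The minrank of random graphs over arbitrary fields. *Israel J. Math.*

Avron, H., & Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*

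Blanchard, P., El Mhamdi, E. M., Guerraoui, R., & Stainer, J. (2017). Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*.

Cai, J.-F., Lu, X., & You, J. (2026). Near-optimal nonconvex matrix completion. *arXiv:2609.17048*.

Candès, E. J., & Tao, T. (2010). The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inf. Theory*.

Chen, M., Gao, C., & Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*

Chen, Y., Su, L., & Xu, J. (2017). Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. *Proc. ACM Meas. Anal. Comput. Syst.*

Chen, Y., Xu, H., Caramanis, C., & Sanghavi, S. (2016). Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs. *IEEE Trans. Inf. Theory*.

Ding, L., & Chen, Y. (2020). Leave-one-out approach for matrix completion: Primal and dual analysis. *IEEE Trans. Inf. Theory*.

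Fischler, M. A., & Bolles, R. C. (1981). Random sample consensus. *Commun. ACM*.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.

Golovnev, A., Regev, O., & Weinstein, O. (2018). The minrank of random graphs. *IEEE Trans. Inf. Theory*.

Hariri, E. (2026a). Optimal matrix completion. *arXiv:2611.40571*.

Hariri, E. (2026b). Optimal sampling and nonconvex recovery for matrix completion. *arXiv:2612.47139*.

Kaas, R., & Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*.

Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*

Singh, A. P., Abbasi, A. A., & Vaswani, N. (2025). Byzantine-resilient federated alternating gradient descent and minimization for partly-decoupled low rank matrix learning. *ICML*.

Singh, A. P., & Vaswani, N. (2024). Byzantine-resilient federated PCA and low rank column-wise sensing. *IEEE Trans. Inf. Theory*.

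Srebro, N., Alon, N., & Jaakkola, T. (2004). Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*.

Toso, L. F., Anderson, J., Pinot, R., & Gupta, N. (2026). Byzantine-robust federated representation learning. *arXiv:2609.36660*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., & Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. *arXiv:2612.05894*.

## A. Proofs of Lemmas 3.5 and 3.2

*Proof of Lemma 3.5.* Put $F=A_kU$ and $G=A_kW$. Then $\sigma_r(G)\ge1/(2P)$. For matrices of full column rank we have the standard identity

$$G^\dagger-F^\dagger=G^\dagger(F-G)F^\dagger+(G^\top G)^{-1}(G-F)^\top(I-FF^\dagger).$$

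It gives $\|G^\dagger-F^\dagger\|\le6P^2\zeta$. Since $\|x^*_k\|\le1$,

$$\|z_k(W)-z_k(U)\|\le\|W-U\|\,\|G^\dagger\|+\|G^\dagger-F^\dagger\|\le(2P+6P^2)\zeta\le P^3\zeta.\qquad∎$$

*Proof of Lemma 3.2.* We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\alpha$, whose expectation is $p_1I$. Its least eigenvalue is below $p_1/2$ w.p. at most $re^{-p_1/(8\alpha)}$.

Apply this to $U^{*\top}A_kU^*$ with $\alpha=\mu^2r/n$. Except with probability $qrN^{-12.5}\le N^{-10}$, every honest column has $\sigma_r(A_kU^*)\ge\sqrt{p_1/2}\ge1/N$. Assume this event.

Let $SD_F(U^*,U)\le\zeta/P^4$. Aligning principal vectors gives an orthogonal $O$ with $\|U-U^*O\|\le\sqrt2\,\zeta/P^4$. So (T1) passes. Since $z_k(U^*O)=x^*_k$, Lemma 3.5 gives $\|z_k(U)-x^*_k\|\le\sqrt2\,\zeta/P$. Summing squares over at most $q$ columns gives the bound $\zeta^2$.

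Now let $\zeta\le\eta$, so that (T3) passes. With $Z=UB_\ell$, we have $\sigma_r(B_\ell)=\sigma_r(Z)\ge1/N-\eta\ge1/P$. For a unit vector $v$ in the span of $U$, we then have $\|Z^\top v\|\ge1/P$ and

$$|v^\top z_k(U)|\le h^{-1/2}\|X_\ell^{*\top}v\|+\eta\le(h^{-1/2}+2P\eta)\|Z^\top v\|\le\sqrt{2/h}\,\|Z^\top v\|.$$

The matrices $Z$ and $B_\ell$ have the same leverages, so (T2) passes. ∎

## B. Proof of Lemma 3.4

This is the only place where we use an existing matrix completion theorem.

**Theorem B.1 (Hariri, 2026b, Theorem 2).** *There are an absolute constant $C_H$ and a randomized algorithm with the following property. Let $M\in\mathbb R^{n_1\times n_2}$ be a fixed matrix of rank $r$, and let $\bar n=\max(n_1,n_2)\ge2$. For some $\nu\ge r$, let its row leverages be at most $\nu/n_1$ and its column leverages at most $\nu/n_2$. Suppose that its entries are observed independently with probability*

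$$p\ge \frac{C_H\nu\log(2\bar n)}{\min(n_1,n_2)}.$$

*The algorithm is given the dimensions, $r$, $p$ and the observed entries. For $\delta\in(0,1)$, w.p. at least $1-\bar n^{-10}$, it returns $Z$ of rank at most $r$ with $\|Z-M\|_F\le\delta\|M\|_F$, using $O((pn_1n_2r+\bar nr^2)\log\bar n\log(2r/\delta))$ real arithmetic operations.*

Set $C_0=3C_H$. A committee's proposal is computed as follows.

1. Place the members' blocks side by side, so that $n_2=t\tilde q$.
2. Append zero rows until there are $n_1=\lfloor\tilde\kappa^2n\rfloor$ rows, and sample the new entries at rate $p$.
3. Run the algorithm of Theorem B.1 with $\delta=\eta/P^5$, and delete the appended rows from its output.
4. Return an $n\times r$ matrix $U$ with orthonormal columns whose span contains the columns of the result.

*An honest committee succeeds.* Fix a committee in $\mathcal H$, and let $B$ be the concatenation of its $B^*_\ell$. Then $BB^\top\succeq t\tilde\kappa^{-2}I$. So the padded matrix satisfies both leverage conditions with $\nu=\tilde\kappa^2\mu^2r$. Moreover,

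$$\log(2\bar n)\le3\log N,\qquad \frac{\nu}{n_1}\le\frac{2\mu^2r}{n},\qquad\frac{\nu}{n_2}\le\frac1{th}.$$

The sampling condition of Theorem B.1 now follows from (2) and the choice of $t$. Hence, w.p. at least $1-n^{-10}$,

$$\frac{\sqrt t}{\tilde\kappa}\,SD_F(U^*,U)\le\|(I-UU^\top)U^*B\|_F\le\delta\|B\|_F\le\delta\sqrt{tr}.$$

This gives $SD_F(U^*,U)\le\delta\tilde\kappa\sqrt r\le\eta/P^4$. Note that $\log(1/\delta)=O(\log^2N+\log(1/\epsilon))$.

*An honest committee is drawn.* By (2), $ph\ge2C_0\log N/g$, so $t\le\lceil g/2\rceil$. For $0\le i<t$ we therefore have $L-i\ge L/2+f$, and so $f/(L-i)\le\min(1/2,2\tau)$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, a random committee lies in $\mathcal H$ with probability

$$\prod_{i=0}^{t-1}\Big(1-\frac f{L-i}\Big)\ge4^{-2\tau t}\ge e^{-3\tau t}.$$

So at least one of the $T$ committees lies in $\mathcal H$, except with probability $N^{-10}$. The first such committee is independent of the samples, and the Byzantine nodes have no influence on its proposal. It fails w.p. at most $n^{-10}$, or at most $\rho$ in the setting of Corollary 2.4. ∎

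## C. Proof of Lemma 3.6

We first construct a small family of well-conditioned bases that can avoid any given weights. The proof combines volume sampling (Avron & Boutsidis, 2013) with Carathéodory's theorem. Yan et al. (2026, Lemma B.3) use the latter in the same way, without the conditioning requirement.

**Lemma C.1.** *Let $G\in\mathbb R^{d\times m}$ have rank $d\ge1$ and leverages at most $\alpha$. There is a family $\mathcal F$ of at most $m+1$ subsets of $[m]$, each of size $d$, such that:*

1. *every $J\in\mathcal F$ has $\sigma_d(G_J)\ge\sigma_d(G)/\sqrt{2dm}$;*
2. *for all weights $c_k\ge0$, some $J\in\mathcal F$ has $\sum_{k\in J}c_k\le2\alpha\sum_kc_k$.*

*Proof.* Write $G=RV$, where $V$ has orthonormal rows and $\sigma_d(R)=\sigma_d(G)$. Draw a $d$-subset $J$ with probability $\det(V_J)^2$. By the Cauchy–Binet formula these probabilities sum to one, and

$$\Pr(k\in J)=1-\det(I-v_kv_k^\top)=\|v_k\|^2\le\alpha .$$

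If $V_J$ is invertible, then $\det(V_J)^2\|V_J^{-1}\|_F^2$ is the sum of its squared minors of order $d-1$. The squared minors of $V$ of that order sum to $d$, and each occurs in at most $m$ of the matrices $V_J$. Thus $\mathbb E\|V_J^{-1}\|_F^2\le dm$.

By Markov's inequality, the event $\|V_J^{-1}\|_F^2\le2dm$ has probability at least $1/2$. Condition on it. Every remaining $J$ satisfies item 1, and every inclusion probability is now at most $2\alpha$.

By Carathéodory's theorem, the vector of inclusion probabilities is a convex combination of the indicators of at most $m+1$ remaining sets. Let $\mathcal F$ consist of these sets. Averaging over the combination gives item 2. ∎

Define $\mathcal F_\ell$ by applying Lemma C.1 to $B^*_\ell$ with $\alpha=1/h$.

*Proof of Lemma 3.6.* Write $B=B_\ell$ and $D=D_\ell(U)$. Call an entry of $D$ *large* if its magnitude exceeds $\theta$. Let $c_k$ count the large entries in column $k$, so that $\sum_kc_k\le4ah$.

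*Keeping most of a true basis.* Choose $J\in\mathcal F_\ell$ with $\sum_{k\in J}c_k\le8a$. It satisfies $\sigma_r(X^*_J)\ge1/(2N^2)=5/P$. Let $J_0=\{k\in J:c_k=0\}$ and $d=r-|J_0|\le8a$.

We have $UB_{J_0}=X^*_{J_0}+D_{J_0}$ and $\|D_{J_0}\|\le N\theta\le1/P$. So $B_{J_0}$ has full column rank, and its least singular value is at least $1/P$.

*Completing it to a basis of $B$.* Let the columns of $Q\in\mathbb R^{r\times d}$ be an orthonormal basis of the orthogonal complement of the span of $B_{J_0}$. By (T2), $\sigma_d(Q^\top B)\ge1/P$. The row space of $Q^\top B$ lies in that of $B$, so its leverages are at most $2/h$. Lemma C.1 gives a $d$-subset $J_1$ with

$$\sum_{k\in J_1}c_k\le16a,\qquad\sigma_d(Q^\top B_{J_1})\ge P^{-2}.$$

This set is disjoint from $J_0$, because $Q^\top B_{J_0}=0$. Put $K=J_0\cup J_1$.

After an orthogonal change of coordinates and a reordering of columns, $B_K$ is block upper triangular. The inverses of its diagonal blocks have norms at most $P$ and $P^2$. By (T1), its off-diagonal block has norm at most $\|B\|\le\sqrt{\tilde q}\,P\le P^2$. Hence

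$$\|B_K^{-1}\|\le P+P^2+P^5\le2P^5.$$

If $d=0$ or $d=r$, one diagonal block is absent and the same bound holds.

*Dropping the small entries.* Let $E$ keep the large entries of $D_K$ and be zero elsewhere. It has at most $16a$ nonzero entries, so $W=X^*_K+E$ lies in $\mathcal W_a$. Also $\|W-UB_K\|\le N\theta$. With $R=B_K^{-1}$ we get $\|WR-U\|\le2NP^5\theta\le P^6\theta$. ∎

## D. Proof of Lemma 3.7

We use Warren's theorem in the form that allows zero signs (Warren, 1968; Goldberg & Jerrum, 1995). For $m\ge v\ge1$, a list of $m$ real polynomials of degree at most $d$ in $v$ variables takes at most $(8edm/v)^v$ sign patterns in $\{-,0,+\}^m$. Together with the trivial bound $3^m$, this gives at most $(8edm)^v$ patterns for all $m\ge1$ and $v\ge0$.

First choose $i$, the node $\ell$, the set $J\in\mathcal F_\ell$, the set $K$, and the support of $E$. The number of choices is at most

$$N^2\cdot N\cdot N\cdot N^{16a}\cdot N^{32a}\le N^{52a}.$$

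Once they are fixed, $W=X^*_K+E$ is an affine function of at most $16a$ real variables. For each honest column $k$, put $\Delta_k=\det(W^\top A_kW)$. For each row $j$, define

$$F_{jk}=\Big(W\,\mathrm{adj}(W^\top A_kW)\,W^\top A_kx^*_k-\Delta_kx^*_k\Big)_j^2-(\theta_i/2)^2\Delta_k^2 .$$

These are at most $N^2$ polynomials of degree at most $4r$. If $A_kW$ has rank $r$, then $\Delta_k\ne0$, and $F_{jk}>0$ holds exactly when $|(z_k(W)-x^*_k)_j|>\theta_i/2$.

Let $\mathcal P_a$ consist of all sets $\{(j,k):F_{jk}>0\}$ that arise in this way. Each discrete choice contributes at most $(32eN^3)^{16a}\le N^{160a}$ sets. So $|\mathcal P_a|\le N^{212a}$. ∎

## E. Proof of Lemma 3.8

Let $Y$ be the $g$-th largest of $L-f$ independent standard exponential variables. Then $\beta(\lambda)=\Pr(Y>\lambda)$. By Rényi (1953), $Y$ has the law of $\sum_{i=g}^{L-f}\xi_i/i$, with independent standard exponentials $\xi_i$.

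Take $s=\gamma g/(1+\gamma)\ge\gamma g/2$. For $i\ge g$,

$$-\log(1-s/i)\le\frac{s/i}{1-s/g}=(1+\gamma)\frac si .$$

Also $\sum_{i=g}^{L-f}1/i\le1/g+\lambda_0$. Therefore

$$\mathbb Ee^{sY}=\prod_{i=g}^{L-f}(1-s/i)^{-1}\le\exp\big(1+(1+\gamma)s\lambda_0\big).$$

Markov's inequality gives the first bound.

For the second, $\mathrm{Bin}(L-f,e^{-\lambda_0})$ has integer mean $g$. Its median is therefore $g$ (Kaas & Buhrman, 1980), so $\beta(\lambda_0)\ge1/2$. Now keep each success independently w.p. $e^{-y}$. Given at least $g$ successes, the first $g$ are all kept w.p. $e^{-gy}$. ∎

## F. Proof of Theorem 4.1

**The instances.** Put $m=\lceil\tilde q/(\mu^2r)\rceil\le\tilde q/(2r)$ and $m'=\lceil n/(\mu^2r)\rceil\le n/(2r)$.

The columns of $U^*$ are unit vectors with disjoint supports. Columns $2,\dots,r$ are constant on $m'$ rows each. Column 1 occupies the other $n_0\ge n/2$ rows, which we label $1,\dots,n_0$. Its entries are $\phi_j/\sqrt{n_0}$, with signs $\phi_j\in\{\pm1\}$.

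The rows of $B^*_\ell$ also have disjoint supports, and each is constant on its support. Row 1 occupies $h^+\le m$ columns and has norm $1/\tilde\kappa$. Rows $3,\dots,r$ occupy $m$ columns each and have norm 1. Row 2 occupies the remaining columns, of which there are at least $\tilde q/2$, and has norm 1.

Thus $\sigma^*_{\max}=1$ and $\sigma^*_{\min}=1/\tilde\kappa$. Every squared row norm of $U^*$ is at most $\mu^2r/n$, and every $\|b_k^*\|^2$ is at most $\mu^2r/\tilde q$. So Assumption 2 holds. Flipping one sign $\phi_j$ moves the subspace by

$$\sqrt{1-(1-2/n_0)^2}\ge\sqrt{2/n}\tag{4}$$

in the metric $SD_F$.

**Part 1.** Choose $\phi$ and the Byzantine set $\mathcal B$, of size $f$, independently and uniformly. It suffices to bound the failure probability averaged over this choice. Draw a sample of the true matrix at all $L$ nodes, including those in $\mathcal B$.

For $j\le n_0$, the *cell* $(j,\ell)$ consists of the $h^+$ positions of row $j$ that lie in the support of row 1 of $B^*_\ell$. Only the cells of row $j$ depend on $\phi_j$. Node $\ell$ is a *witness* for row $j$ if it observes some position of cell $(j,\ell)$. Row $j$ is *weak* if it has at most $f$ honest witnesses.

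Rows are weak independently, each with probability $\beta=\beta(h^+\bar p)$. By Lemma 3.8 and the hypothesis, $\beta\ge8/n$. So the number $Z$ of weak rows is binomial with mean $n_0\beta\ge4$.

*The attack.* If $Z=0$, the Byzantine nodes behave honestly. Otherwise they pick a uniformly random weak row $j$. Let $\mathcal A$ be its set of honest witnesses. They pick a uniformly random $\mathcal A'\subseteq\mathcal B$ with $|\mathcal A'|=|\mathcal A|$, and replace their observations in the cells of row $j$ as follows.

- A node of $\mathcal A'$ draws a new Bernoulli($p$) sample of its cell, conditioned to be nonempty. It uses the values that these entries would have if $\phi_j$ were flipped.
- A node of $\mathcal B\setminus\mathcal A'$ treats its cell as unobserved.

All Byzantine nodes then follow the protocol on the resulting data. The center's output is thus a randomized function of the $L$ data sets.

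*A nearby law.* Let $\mathbb P$ be the law of this experiment. Define $\mathbb Q$ by first choosing $j$ uniformly from $[n_0]$, then drawing the sample conditioned on row $j$ being weak, and then attacking row $j$ as above. The density of $\mathbb Q$ with respect to $\mathbb P$ is $Z/(n_0\beta)$. Hence

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\frac12\,\mathbb E\Big|\frac Z{n_0\beta}-1\Big|\le\frac1{2\sqrt{n_0\beta}}\le\frac14 .$$

*Symmetry under $\mathbb Q$.* Fix $j$ and $\phi$. Outside the cells of row $j$, the data are an ordinary sample of the true matrix. They do not depend on $\phi_j$, and they are independent of $\mathcal B$ and of the data inside those cells.

The construction of $(\mathcal A,\mathcal A')$ is invariant under permutations of the nodes. So, given their common size, these sets form a uniformly random ordered pair of disjoint sets. Their members hold independent, identically distributed nonempty sets of positions. The values have sign $\phi_j$ on $\mathcal A$ and sign $-\phi_j$ on $\mathcal A'$. All other cells of the row are empty.

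Exchanging $\mathcal A$ and $\mathcal A'$ now shows that flipping $\phi_j$ leaves the law of the $L$ data sets unchanged. By (4), any output is at distance at least $1/\sqrt{2n}$ from one of the two subspaces. So the algorithm fails w.p. at least $1/2$ under $\mathbb Q$, and w.p. at least $1/4$ under $\mathbb P$.

**Part 2.** Keep the same $U^*$, use the prescribed $B^*_\ell$, and let cell $(j,\ell)$ consist of all $\tilde q$ positions of row $j$ at node $\ell$. The proof of part 1 applies unchanged.

**Part 3.** Fix $\phi$ and the honest set. Give the nonzero entries in row 2 of each $B^*_\ell$ independent uniform signs. At least $q/4$ honest columns carry such a sign, and each has $m'$ nonzero entries.

All nonzero entries of one such column are unobserved w.p. $e^{-\bar pm'}\ge4/q$, independently across columns. So this happens for some column w.p. at least $1-1/e$. The sign of the first such column is independent of all data, and its two possible values give columns at distance at least $2/\sqrt{\tilde q}$. The failure probability is therefore at least $(1-1/e)/2>1/4$. ∎

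## G. Bounds on the Spread

*The data are always $h$-spread.* Suppose that, for some honest $\ell$ and unit $v$, at most $h-1$ columns have $|v^\top b^*_k|\ge N^{-2}$. Put $y=B_\ell^{*\top}v$. The leverage bound gives $y_k^2\le\|y\|^2/h$ for all $k$. So

$$\|y\|^2\le\frac{h-1}{h}\|y\|^2+\tilde qN^{-4}.$$

Since $\|y\|\ge1/\tilde\kappa$, this implies $N^4\le\tilde\kappa^2h\tilde q\le\tilde q^2$, which is false.

*Gaussian coefficients.* Let the entries of the $B^*_\ell$, before rescaling, be independent standard normal variables. Let $r=o(\tilde q)$ and fix $\zeta\in(0,1)$. With probability tending to one, $\sigma^*_{\max}\le N$.

Take an $N^{-2}$-net of the unit sphere of $\mathbb R^r$ with at most $(3N^2)^r$ points. On the event above, $|v^\top b^*_k|<\sigma^*_{\max}N^{-2}$ implies $|v'^\top b^*_k|\le2/N$, where $v'$ is the net point nearest to $v$. For fixed $v'$, the latter inequality holds w.p. at most $2/N$, independently over $k$.

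So the probability that it holds for at least $\zeta\tilde q$ columns, at some node and some net point, is at most

$$L(3N^2)^r\Big(\frac{2e}{\zeta N}\Big)^{\zeta\tilde q}\longrightarrow0 .$$

Hence the data are $(1-\zeta)\tilde q$-spread with probability tending to one. ∎
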